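\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{corollary}{\indent\sc Corollary}
\newtheorem{lemma}{\indent\sc Lemma}
\newtheorem{remark}{\indent\sc Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Convexity and the $n^{-1/4}$ Barrier for\\ Profile and Posterior Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized profile sampler removes a nuisance function by maximization,
and the Bayesian marginal posterior removes it by integration. General
theory gives both an error of order $n^{1/2-2r}$, where $n^{-r}$ is the
nuisance rate, and therefore requires $r>1/4$. We show that convexity
forces this limitation. In semiparametric logistic regression with a
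balanced design and a bounded nuisance function of smoothness $s$, no
convex penalty and no log-concave prior improves on this order, with
$r=s/(2s+1)$. For $s<1/2$, none of them is uniformly root-$n$ consistent.
In contrast, an explicit hierarchical prior on the nuisance function,
independent of the parameter of interest, satisfies the efficient
Bernstein--von Mises theorem for every $s>1/4$. For each such $s$ there is
also an independent prior with error $n^{1/2-4s/(4s+1)}$ up to logarithms,
an order that no procedure can improve. For a class of exponential family
models, this settles the comparison of the two samplers proposed by Cheng
and Kosorok.
\end{abstract}

\section{Introduction}
In a semiparametric model the log-likelihood $\ell_n(\theta,\eta)$ involves
a real parameter of interest $\theta$ and an unknown function $\eta$. Two
general devices for eliminating $\eta$ are
\begin{equation}
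V_n(\theta)=\sup_{\eta}\{\ell_n(\theta,\eta)-\pen_n(\eta)\}
\qquad\mbox{and}\qquad
V_n(\theta)=\log\int e^{\ell_n(\theta,\eta)}\,\Pi_n(d\eta),\label{V}
\end{equation}
where $\pen_n$ is a penalty and $\Pi_n$ is a prior. Given a prior density
$\rho$ for $\theta$, inference is based on the distribution $\tilde P_n$
with density proportional to $\rho e^{V_n}$, which we call the sampler. The
first choice in (\ref{V}) is the penalized profile sampler of Cheng and
Kosorok \cite{ck09}, which builds on \cite{lkf05}. The second is the
marginal posterior under the product prior $\rho\otimes\Pi_n$, studied in
\cite{s02}. In both cases the target is the normal distribution $\cN_n$
whose center is given by the efficient influence function and whose
variance is the efficiency bound.

The known second order bounds for the two devices have the same form.
For a Sobolev penalty of degree $k$ with smoothing parameter $\lambda_n$,
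the error obtained in \cite{ck09} is $O_P(n^{1/2}\lambda_n^2)$. At the
smallest $\lambda_n$ allowed there, it becomes
\begin{equation}
O_P(n^{1/2-2r}),\label{old}
\end{equation}
where $n^{-r}=n^{-k/(2k+1)}$ is the optimal rate for estimating $\eta$.
Bounds of this type appear in \cite{ck08} for the unpenalized sampler and,
up to logarithms, in \cite{ycd15} for marginal posteriors. They are
informative only when $r>1/4$. The last section before the appendix of
\cite{ck09} calls for a higher order comparison of the two devices, and
conjectures that a well chosen prior on $\eta$ loses nothing relative to
profiling. Upper bounds for particular penalties and priors cannot decide
this question.

Our purpose is to make the comparison over entire classes of penalties and
priors. Call a sampler \emph{convex} if its penalty is convex or its prior
is log-concave. This covers Sobolev, total variation and lasso penalties,
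linear sieves and convex shape constraints, as well as Gaussian process and
Laplace series priors. Let $\eta$ range over a H\"older ball of smoothness
$s$, and put $r=s/(2s+1)$. For the models of section 3, and regularizers
restricted to uniformly bounded functions, we reach the following
conclusions:
\begin{itemize}
\item[1] {\it Convex Samplers}: Every convex sampler has worst case error
at least of order $\min(1,n^{1/2-2r})$. Thus (\ref{old}) cannot be improved
and the condition $r>1/4$ is necessary. When $r<1/4$, the worst case
coverage of its credible intervals tends to zero.
\item[2] {\it Crossing the Barrier}: A random histogram prior with
exchangeable heights gives efficient inference, uniformly over the ball,
for every $s>1/4$, that is, for every $r>1/6$. The prior involves neither
$\theta$, nor the likelihood, nor $s$, and the posterior needs no
correction.
\item[3] {\it The Best Prior}: For every $s>1/4$, some prior on $\eta$,
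independent of $\theta$, has error $n^{1/2-4s/(4s+1)}$ up to logarithms. No
procedure has an error of smaller order.
\end{itemize}
The conjecture therefore holds here in a strong form. A suitable prior
beats every convex penalty by a power of $n$, and such a prior cannot be
log-concave.

It has long been known that specially corrected estimators can be efficient
down to $s>1/4$ \cite{br88,bm95,rltv08}. The exponent $4s/(4s+1)$ is
familiar from that literature and from the second order results in
\cite{hm90,nr18}. The issue here is what the uncorrected devices (\ref{V})
can achieve. Bias for particular families of priors is exhibited in
\cite{c12,cr15,rbgk14}, and \cite{yfhr25} removes bias by correcting the
posterior draws. On the positive side, \cite{dgt06} proves that a quadratic
penalty is second order efficient in a Gaussian shift model, and suggests
that penalization should serve equally well in other models. We know of no
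earlier semiparametric lower bound that applies to all convex penalties and
all log-concave priors. The closest result in spirit is the barrier for
convex penalties in high-dimensional linear regression in \cite{cm22},
which concerns the error of the whole coefficient vector.

The paper is arranged as follows. Section 2 presents two examples, and
section 3 gives the model, notation and assumptions. Section 4 establishes
a concentration property shared by all convex regularizers. The main
results are stated in section 5 and applied to the examples in section 6.
Section 7 lists open questions. Technical tools and proofs are in
section 8.

\section{Examples}
\subsection{Semiparametric Logistic Regression with a Balanced Design}
At each design point $z_i\in[0,1]$ we observe two independent binary
responses $Y_i^+$ and $Y_i^-$, one under each treatment. They follow the
partly linear logistic model with covariate $\pm1/2$:
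\[
P(Y_i^{\pm}=1)=F\{\pm\theta/2+\eta(z_i)\},\qquad F(x)=e^x/(1+e^x).
\]
Here $\theta$ is the common log odds ratio and $\eta$ is the baseline log
odds. This is the logistic model of \cite{ck09} with treatments allocated
in pairs.

\subsection{Association between Paired Binary Responses}
Let $B_i\in\{0,1,2\}$ count the successes in an exchangeable pair observed
at $z_i$, with probabilities proportional to
\[
1,\qquad 2e^{\theta+\eta(z_i)},\qquad e^{2\eta(z_i)}.
\]
The members of the pair are independent when $\theta=0$. For genotype data,
$\theta$ measures departure from Hardy--Weinberg equilibrium while the
allele frequency changes smoothly with location.

\section{Preliminaries}
\subsection{The model and its least favorable direction}
Both examples have the following form. The observations $(A_i,B_i)$,
$1\le i\le n$, are independent, and $(A_i,B_i)$ has density
\begin{equation}
(a,b)\mapsto\exp\{\theta a+\eta_i b-\psi(\theta,\eta_i)\},\qquad
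\eta_i=\eta(z_i),\label{model}
\end{equation}
with respect to a fixed measure $\nu$. Subscripts on $\psi(\theta,\tau)$
denote partial derivatives. The least favorable direction is
$h(\theta,\eta(\cdot))$, where $h=\psi_{\theta\tau}/\psi_{\tau\tau}$. It is
convenient to write the mean of $A_i$ as a function of the mean
$\mu_i=\psi_\tau(\theta,\eta_i)$ of $B_i$. Define $\alpha_\theta$ by
$\alpha_\theta(\psi_\tau(\theta,\tau))=\psi_\theta(\theta,\tau)$, so that
$\alpha_\theta'(\mu_i)=h(\theta,\eta_i)$. The efficient score and the
efficient information of the sample are
\begin{align}
S_n(\theta,\eta)&=\sum_i\{A_i-\alpha_\theta(\mu_i)
-\alpha_\theta'(\mu_i)(B_i-\mu_i)\},\label{score}\\
\tilde I_n(\theta,\eta)&=\sum_i(\psi_{\theta\theta}
-\psi_{\theta\tau}^2/\psi_{\tau\tau})(\theta,\eta_i).\nonumber
\end{align}
At the true value $(\theta_0,\eta_0)$ we omit the arguments and set
\[
\theta_n^*=\theta_0+S_n/\tilde I_n,\qquad
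\cN_n=N(\theta_n^*,\tilde I_n^{-1}).
\]

\subsection{Notation}
The H\"older norm $\|\eta\|_{C^s}$ is the sum of the uniform norms of the
derivatives of orders $0,\ldots,\lceil s\rceil-1$ and the H\"older
constant, of exponent $s-\lceil s\rceil+1$, of the last one. We fix
$0<L<M$ and put $\cH^s=\{\eta:\|\eta\|_{C^s}\le L\}$. A function $\eta$ is
identified with the vector $(\eta_i)\in\re^n$ when convenient, and
$\|\cdot\|$ is the Euclidean norm. We write $\KL$ for the
Kullback--Leibler divergence and $W_2$ for the quadratic Wasserstein
distance.

Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend
on the fixed quantities in the assumptions and on $s$. They never depend on
$n$, $\pen_n$ or $\Pi_n$. We take $n$ large throughout. The true $\theta_0$
lies in a fixed compact subset $\Theta_0$ of the interior of $\Theta$, and
$O_P$ statements are uniform over $\Theta_0\times\cH^s$.

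\subsection{Main Assumptions}
The following three conditions are in force throughout.
\begin{itemize}
\item[M1]: The measure $\nu$ has finite support in $\re\times\mathbb Z$.
The support is not contained in a line, and its second coordinates include
two consecutive integers. The set $\Theta$ is a compact interval, on which
$\rho$ is positive and continuously differentiable.
\item[M2]: The design $z_1\le\cdots\le z_n$ is fixed. For some $C_0$, each
subinterval of $[0,1]$ of length $l\ge C_0\log n/n$ contains between
$nl/C_0$ and $C_0nl$ design points.
\item[M3]: The penalty and the prior do not depend on $\theta$ or on the
responses. The penalty is infinite outside the cube $[-M,M]^n$, and the
prior is supported in this cube.
\end{itemize}
The lower bounds also use a curvature condition.
\begin{itemize}
\item[C1]: For $\theta\in\Theta$ and $|\tau|\le M$,
$\ \gamma(\theta,\tau)\equiv\psi_\theta(\theta,0)-\psi_\theta(\theta,\tau)
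\ge c\tau^2$.
\end{itemize}

Condition M1 gives $\tilde I_n\asymp n$ and $\psi_{\tau\tau}\ge\kappa>0$ on
$\Theta\times[-M,M]$. Condition M2 holds for an equispaced design. It also
holds eventually, almost surely, for a sample from a density bounded away
from zero and infinity. A known uniform bound as in M3 is also imposed in
the current status example of \cite{ck09}, and $M$ may be arbitrarily
large. Condition C1 implies $\psi_{\theta\tau}(\theta,0)=0$ and
$\gamma(\theta,\tau)\asymp\tau^2$.

A convex sampler is one for which $\pen_n$ is a proper lower semicontinuous
convex function on $\re^n$, or $\Pi_n$ is a log-concave probability measure
on $\re^n$, possibly supported on an affine subspace. A convex penalty on a
function space reduces to this form by minimizing over the functions with
given values at the design points and taking the closure. A log-concave
prior on a function space reduces to it by marginalization.

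\section{The Regularized Nuisance Estimate}
For $b\in\re^n$ let
$f_{\theta,b}(\eta)=\langle\eta,b\rangle-\sum_i\psi(\theta,\eta_i)$. Given
a convex sampler, let $\Pi_{\theta,b}$ be the point mass at the maximizer
of $f_{\theta,b}-\pen_n$, or the probability measure proportional to
$e^{f_{\theta,b}}\Pi_n$. At $b=B\equiv(B_1,\ldots,B_n)$, this is the
penalized estimate or the posterior of $\eta$ for fixed $\theta$. Its size
is
\[
N(\theta,b)=\Big(\int\|\eta\|^2\,\Pi_{\theta,b}(d\eta)\Big)^{1/2}.
\]
The next theorem says that if this size is small with even an exponentially
small probability, then it is small with overwhelming probability.

\begin{theorem}\label{dich}
There is a constant $C_1$ with the following property. For every convex
sampler and every $x\ge1$, the variable $N=N(\theta_0,B)$ satisfies
\[
P_{\theta_0,\eta_0}(N\le x)\ge e^{-x^2}\quad\Longrightarrow\quad
P_{\theta_0,\eta_0}(N>C_1x)\le e^{-x^2}.
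\]
\end{theorem}

\begin{remark}
Concentration of the error of convex least squares and related estimators
is studied in \cite{ch14,vw17}. For Gaussian data, theorem \ref{dich} would
follow from the Lipschitz property of $b\mapsto N(\theta_0,b)$. For
discrete data this is not enough, because that function need not be convex.
Our proof applies Talagrand's inequality to a full and a restricted version
of (\ref{V}), and so treats maximization and integration together.
\end{remark}

\section{Main Results and Implications}
We begin with the lower bound for convex samplers.

\begin{theorem}\label{barrier}
Assume C1. Let $s>0$, $r=s/(2s+1)$ and $\theta_0\in\Theta_0$. There is a
constant $c>0$ such that, for every sequence of convex samplers, there are
$\eta_{(n)}\in\cH^s$ with
\begin{equation}
P_{\theta_0,\eta_{(n)}}\big(|\hat\theta_n-\theta_n^*|\ge cn^{-2r}\big)\to1.
\label{low1}
\end{equation}
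Here $\hat\theta_n$ is the mean of $\tilde P_n$, its median, or a maximizer
of $V_n$. Moreover, with probability tending to one,
\begin{equation}
\sup_x\big|\tilde P_n(\theta\le x)-\cN_n(\theta\le x)\big|
\ge c\min(1,n^{1/2-2r}).\label{low2}
\end{equation}
\end{theorem}

\begin{corollary}\label{cover}
Assume C1. If $s\le1/2$, no sequence of convex samplers satisfies the
Bernstein--von Mises theorem uniformly over $\cH^s$. If $s<1/2$, then along
$\eta_{(n)}$ we have $\sqrt n|\hat\theta_n-\theta_0|\to\infty$ in
probability, and the coverage of every equal-tailed credible interval of
fixed level tends to zero.
\end{corollary}

\begin{remark}
For integer $s=k$, the ball $\cH^s$ lies in a Sobolev ball of degree $k$.
Thus the order obtained in \cite{ck09} at $\lambda_n=n^{-k/(2k+1)}$ cannot
be improved here by undersmoothing, by another convex penalty, or by a
Gaussian prior. Conditioning a log-concave prior on the cube preserves
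log-concavity. Hence (\ref{low2}) also holds for an unrestricted Gaussian
prior whenever its posterior mass outside some fixed cube is of smaller
order than the right side of (\ref{low2}).
\end{remark}

We next describe a prior that escapes theorem \ref{barrier}. Divide the
design into $K$ groups of $m=n/K$ consecutive points. Put
$D=\lceil\sqrt m\log^2n\rceil$ and
\[
U(\tau)=(\tau/L)^{2p},\qquad p=\lceil\log n/\log(M/L)\rceil .
\]
The prior is generated in three steps.
\begin{itemize}
\item[(a)] Draw $\tau_1,\ldots,\tau_D$ independently from the density
proportional to $e^{-U}$ on $[-M,M]$. This density is a smoothed version of
the uniform density on $[-L,L]$.
\item[(b)] Draw $(\pi_1,\ldots,\pi_D)$ uniformly from the simplex, and let
$G$ put mass $\pi_d$ at $\tau_d$.
\item[(c)] Let $\eta$ be constant on each group, with $K$ heights drawn
independently from $G$.
\end{itemize}
If $K$ does not divide $n$, use groups of sizes $\lfloor n/K\rfloor$ and
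$\lceil n/K\rceil$, with an independent copy of $G$ for each size.

\begin{theorem}\label{explicit}
Let $1/4<s<1$ and $n^{3/(8s+1)}\le K\le n/\log^{20}n$. Under the prior
(a)--(c), the marginal posterior of $\theta$ satisfies
\[
\|\tilde P_n-\cN_n\|_{TV}=O_P\big((K/n)^{1/4}\log^4n\big).
\]
In particular, the choice $K=\lfloor n/\log^{20}n\rfloor$ gives
$\|\tilde P_n-\cN_n\|_{TV}=o_P(1)$ on $\cH^s$ for every $s>1/4$.
\end{theorem}

\begin{remark}
The smallest permitted $K$ gives the error $n^{1/2-6s/(8s+1)}\log^4n$,
which is below the bound (\ref{low2}) throughout $1/4<s<1$. Treating
incidental parameters as draws from an unknown distribution goes back to
\cite{kw56}. The connection with conditional likelihood is developed in
\cite{lcg91}, and nonrandom incidental parameters are considered in
\cite{p93}. In theorem \ref{explicit} the true function is nonrandom and
need not be a histogram.
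\end{remark}

The last theorem identifies the best order that an independent prior can
achieve at each smoothness level.

\begin{theorem}\label{best}
Let $s>1/4$.

(i) There are priors $\Pi_n$ satisfying M3 for which
\[
\|\tilde P_n-\cN_n\|_{TV}=O_P\big(n^{1/2-4s/(4s+1)}\log^Cn\big).
\]

(ii) Assume C1. For all statistics $\hat\theta_n$ and every
$\theta_0\in\Theta_0$,
\[
\liminf_n\sup_{\eta_0\in\cH^s}P_{\theta_0,\eta_0}
\big(|\hat\theta_n-\theta_n^*|\ge cn^{-4s/(4s+1)}\big)\ge1/3 .
\]
Applied to medians, this shows that no data-dependent distribution
approximates $\cN_n$ with error $o_P(n^{1/2-4s/(4s+1)})$.
\end{theorem}

\begin{remark}
The prior in (i) comes from a fixed point theorem. It is not explicit, and
it depends on the model, the design, $\rho$ and $s$. Part (ii) is the
classical mixture argument for quadratic functionals
\cite{br88,bm95,hm90}. We include it to show that the exponent in (i) is
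the right one.
\end{remark}

\begin{remark}
Under C1 the sampler is displaced by an amount of order $N^2/n$ from the
fit that sets $\eta=0$. It is correctly centered only if $N^2$ tracks
$\|\eta_0\|^2$, including the part of $\eta_0$ that is too weak to be
estimated coordinate by coordinate. Theorem \ref{dich} prevents a convex
regularizer from responding strongly enough to such a signal. The
hierarchical prior responds to it through $G$.
\end{remark}

\section{Examples (Continued)}
\subsection{Semiparametric Logistic Regression with a Balanced Design}
Take $A_i=(Y_i^+-Y_i^-)/2$ and $B_i=Y_i^++Y_i^-$. Then (\ref{model}) and M1
hold, with $\psi=\log(1+e^{\tau+\theta/2})+\log(1+e^{\tau-\theta/2})$ and
\[
\psi_\theta(\theta,\tau)=\frac{\sinh(\theta/2)}
{2\{\cosh(\theta/2)+\cosh\tau\}}.
\]
Thus C1 holds for every $M$ and every compact interval
$\Theta\subset(0,\infty)$. Negative $\theta$ is handled by exchanging the
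treatments. Ignoring logarithms, the distances to $\cN_n$ compare as
follows.
\begin{center}
\begin{tabular}{l|cccc}
smoothness $s$&$1/3$&$1/2$&$1$&$2$\\ \hline
any convex sampler, at least&$1$&$1$&$n^{-1/6}$&$n^{-3/10}$\\
prior (a)--(c), at most&$n^{-1/22}$&$n^{-1/10}$&&\\
best prior&$n^{-1/14}$&$n^{-1/6}$&$n^{-3/10}$&$n^{-7/18}$
\end{tabular}
\end{center}

\subsection{Association between Paired Binary Responses}
Take $A_i=1\{B_i=1\}$. Then M1 holds, with
$\psi=\log(1+2e^{\theta+\tau}+e^{2\tau})$ and
$\psi_\theta=e^\theta/(e^\theta+\cosh\tau)$. Condition C1 holds for every
compact interval $\Theta$ and every $M$. All results of section 5 therefore
apply, including at the null value $\theta_0=0$.

\section{Future Work}
The results are proved for the families (\ref{model}). They do not cover
logistic regression with unpaired random covariates or the current status
model of \cite{ck09}, where further random terms enter the derivative of
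$V_n$. Theorem \ref{barrier} also does not cover smoothing parameters
chosen from the responses, or adjustments that depend on $\theta$, such as
those of \cite{cr87}. Those procedures remain subject to theorem
\ref{best}(ii). It would be of interest to find an explicit prior with the
rate of theorem \ref{best}(i), and to decide whether the logarithmic factor
in that rate is needed.

\section{Appendix}
We first collect the published results used in the proofs.

{\sc T1} \cite{t95}. Let $B$ have independent coordinates in a fixed
bounded interval. For a closed convex set $\mathcal C$, and for a convex
$R$-Lipschitz function $\Psi$ such that $\Psi(B)$ has median $\bar\Psi$,
\[
P(B\in\mathcal C)\,P\{\mathrm{dist}(B,\mathcal C)\ge x\}\le e^{-cx^2},
\qquad P\{|\Psi(B)-\bar\Psi|\ge Rx\}\le4e^{-cx^2}.
\]

{\sc T2} \cite{b75,bl00}. Let $Q\propto e^f\Pi$, where $\Pi$ is log-concave
and $f$ is $\kappa$-strongly concave on its support. Then
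$\kappa W_2^2(Q',Q)/2\le\KL(Q'|Q)$ for every $Q'$. If $Q'\propto e^gQ$ with
$g$ smooth, then $\KL(Q'|Q)\le(2\kappa)^{-1}\int\|\nabla g\|^2dQ'$.

{\sc T3} \cite[theorem 4]{h63}. The mean of a continuous convex function of
the sum of a sample drawn without replacement is at most the corresponding
mean for sampling with replacement.

{\sc T4} \cite[chapter VII]{p75}. Let $B_1,\ldots,B_m$ follow (\ref{model})
with a common parameter $(\theta,\tau)$, mean $\mu$ and variance $v$. For
integers $y$ with $y-m\mu=O(1)$, the local Edgeworth expansion gives
\[
P\Big(\sum_iB_i=y\Big)=(2\pi mv)^{-1/2}\{1+O(1/m)\}.
\]
The error is $O(1/m)$ because the first correction polynomial is odd. By
M1, it is uniform over compact sets of $(\theta,\tau)$.

{\sc T5} \cite{f72}. Let $\mathcal P$ be a compact convex subset of a
Hausdorff topological vector space. If $F(\pi,\pi')$ is continuous in $\pi$
and affine in $\pi'$, then
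$\min_\pi\sup_{\pi'}F(\pi,\pi')\le\sup_\pi F(\pi,\pi)$.

{\sc T6} \cite[chapter 8]{t13}. Let $\mathcal E_\varrho$ be the closed
region bounded by the ellipse with foci $\pm1$ and sum of semiaxes
$\varrho>1$. The Chebyshev polynomials satisfy $|\mathsf C_j|\le\varrho^j$
on $\mathcal E_\varrho$. If a function is analytic and bounded by $C$
there, its $j$th Chebyshev coefficient is at most $2C\varrho^{-j}$ in
absolute value.

\medskip
For a convex sampler, let $\Psi(b)$ be $\sup(f_{\theta_0,b}-\pen_n)$ or
$\log\int e^{f_{\theta_0,b}}d\Pi_n$. Let $\Psi_R(b)$ be the same quantity
with $\eta$ restricted to $\|\eta\|\le R$. Both are convex in $b$, and
$\Psi_R$ is $R$-Lipschitz unless it is identically $-\infty$.

\begin{lemma}\label{stab}
Every convex sampler has the following properties.

(i) $|N(\theta,b)-N(\theta,b')|\le\|b-b'\|/\kappa$.

(ii) Under C1, $N(\theta,b)\asymp N(\theta',b)$ for all
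$\theta,\theta'\in\Theta$.

(iii) $N(\theta_0,b)\le R+[2\{\Psi(b)-\Psi_R(b)\}/\kappa]^{1/2}$.

(iv) If $N(\theta_0,b)\le R/2$, then $\Psi(b)\le\Psi_R(b)+1$.
\end{lemma}

{\it Proof.} Put $g=f_{\theta',b'}-f_{\theta,b}$. We claim that
\[
|N(\theta,b)-N(\theta',b')|\le W_2(\Pi_{\theta,b},\Pi_{\theta',b'})
\le\kappa^{-1}\Big(\int\|\nabla g\|^2d\Pi_{\theta',b'}\Big)^{1/2}.
\]
For a prior this is T2. For a penalty, let $\hat\eta$ and $\hat\eta'$ be
the two maximizers. Monotonicity of the subdifferential of $\pen_n$ gives
\[
\langle\nabla f_{\theta,b}(\hat\eta')+\nabla g(\hat\eta')
-\nabla f_{\theta,b}(\hat\eta),\hat\eta'-\hat\eta\rangle\ge0,
\]
and strong concavity yields
$\kappa\|\hat\eta'-\hat\eta\|\le\|\nabla g(\hat\eta')\|$. Taking
$\theta'=\theta$ proves (i). If instead $b'=b$, then
$\|\nabla g(\eta)\|\lesssim\|\eta\|$, because
$\psi_{\theta\tau}(\cdot,0)=0$. This proves (ii).

For a prior, $\Pi_{\theta_0,b}$ gives the ball of radius $R$ the mass
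$e^{\Psi_R(b)-\Psi(b)}$. Part (iii) follows from T2 with $Q'$ the
conditional law on that ball, and (iv) follows from Markov's inequality.
For a penalty, (iii) follows from strong concavity, and under the
hypothesis of (iv) we have $\Psi(b)=\Psi_R(b)$. $\Box$

\medskip
{\it Proof of theorem \ref{dich}.} Take $R=2x$. The hypothesis and lemma
\ref{stab}(iv) show that $\Psi_R$ is finite. Let $\bar\Psi$ be a median of
$\Psi_R(B)$. By T1, for a sufficiently large $C$,
\begin{equation}
P\{|\Psi_R(B)-\bar\Psi|>Cx^2\}\le e^{-x^2}/2.\label{med}
\end{equation}
By lemma \ref{stab}(iv), the closed convex set
$\mathcal C=\{b:\Psi(b)\le\bar\Psi+Cx^2+1\}$ therefore has probability at
least $e^{-x^2}/2$. A second application of T1 gives
$P\{\mathrm{dist}(B,\mathcal C)>C'x\}\le e^{-x^2}/2$ for large $C'$.

Outside this event and the one in (\ref{med}), choose $b\in\mathcal C$ with
$\|b-B\|\le C'x$. Then $\Psi_R(b)\ge\bar\Psi-Cx^2-2C'x^2$, and so
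$\Psi(b)-\Psi_R(b)\lesssim x^2$. Lemma \ref{stab}(iii) gives
$N(\theta_0,b)\lesssim x$, and lemma \ref{stab}(i) gives
$N(\theta_0,B)\lesssim x$. $\Box$

\medskip
Fix a smooth $\phi:\re\to[0,1]$ that is supported in $(0,1)$ and equals one
on $[1/4,3/4]$. For an integer $K=o(n/\log n)$, a number $0<t\le1$ and
signs $\xi\in\{-1,1\}^K$, put
\[
\eta^\xi(z)=(tK/n)^{1/2}\sum_{j=1}^K\xi_j\,\phi(Kz-j+1).
\]
Then $\|\eta^\xi\|_{C^s}\lesssim(tK^{2s+1}/n)^{1/2}$, and M2 gives
$\|\eta^\xi\|^2\asymp tK$. Let $P_0=P_{\theta_0,0}$, and let $\bar P$ be
the average of the $P_{\theta_0,\eta^\xi}$ over $\xi$. Let $\check\theta$
maximize $\ell_n(\theta,0)$ over $\Theta$.

\begin{lemma}\label{mix}
We have $\int(d\bar P/dP_0)^2dP_0\le e^{C_2t^2K}$ for a constant $C_2$.
Under C1, $\theta_n^*-\check\theta=O_P(1/n)$ when $\eta_0=0$. If also
$tK\to\infty$, then $\theta_n^*-\check\theta\ge ctK/n$ with probability
tending to one when $\eta_0=\eta^\xi$, uniformly in $\xi$.
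\end{lemma}

{\it Proof.} Suppress $\theta_0$ and put
$\Delta(x,y)=\psi(x+y)-\psi(x)-\psi(y)+\psi(0)$. The second moment equals
$E_{\xi,\xi'}\exp\sum_i\Delta(\eta_i^\xi,\eta_i^{\xi'})$, which factorizes
over the $K$ intervals. We have $|\Delta(x,y)|\lesssim|xy|$, and the
average of $\Delta(\pm x,\pm y)$ over the four signs is $O(x^2y^2)$. The
sum over one interval is thus $O(t)$ and has mean $O(t^2)$. Each factor is
therefore at most $e^{C_2t^2}$.

Let $\eta_0=\eta^\xi$, $i_0=\psi_{\theta\theta}(\theta_0,0)$ and
$A^\circ=\sum_i(A_i-EA_i)$. Inverting
$n\psi_\theta(\check\theta,0)=\sum_iA_i$ gives
\[
\check\theta-\theta_0=(ni_0)^{-1}\Big\{A^\circ
-\sum_i\gamma(\theta_0,\eta_i^\xi)\Big\}+O_P\{n^{-1}+(tK/n)^2\}.
\]
Since $|h(\theta_0,\tau)|\lesssim|\tau|$, we have
$S_n=A^\circ+O_P(\sqrt{tK})$. Also
$\tilde I_n=ni_0\{1+O(\sqrt{tK/n})\}$. Hence
$\theta_n^*-\theta_0=A^\circ/(ni_0)+O_P(\sqrt{tK}/n)$. The last assertion
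now follows from $\sum_i\gamma(\theta_0,\eta_i^\xi)\asymp tK$. The same
expansions with $t=0$ cover $\eta_0=0$. $\Box$

\medskip
{\it Proof of theorem \ref{barrier} and corollary \ref{cover}.} We first
locate the sampler in terms of $N=N(\theta_0,B)$. Differentiation under the
integral, or the envelope theorem in the case of a penalty, gives
\[
\frac{d}{d\theta}\{V_n(\theta)-\ell_n(\theta,0)\}
=\int\sum_i\gamma(\theta,\eta_i)\,\Pi_{\theta,B}(d\eta).
\]
By C1 and lemma \ref{stab}(ii), the right side lies between $c_3N^2$ and
$C_3N^2$ for every $\theta\in\Theta$. Let $Q_\beta$ have density
proportional to $\rho(\theta)\exp\{\ell_n(\theta,0)+\beta\theta\}$. The
likelihood ratio of $\tilde P_n$ to $Q_\beta$ is nondecreasing if
$\beta\le c_3N^2$ and nonincreasing if $\beta\ge C_3N^2$. So $\tilde P_n$
is stochastically larger than $Q_\beta$ in the first case and smaller in
the second. The maximizers of $V_n$ and of
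$\ell_n(\theta,0)+\beta\theta$ are ordered in the same way.

For $0\le\beta=o(n)$, with probability tending to one, the latter maximizer
$\check\theta_\beta$ solves
$n\psi_\theta(\check\theta_\beta,0)=\sum_iA_i+\beta$. Hence
$\check\theta_\beta-\check\theta\asymp\beta/n$. By the one-dimensional
Laplace approximation, the mean and median of $Q_\beta$ are
$\check\theta_\beta+O(1/n)$, and every fixed quantile is
$\check\theta_\beta+O(n^{-1/2})$.

Now take $K=\lfloor n^{1/(2s+1)}\rfloor$, so that $K/n\sim n^{-2r}$. Let
$t$ be a constant small enough that every $\eta^\xi$ lies in $\cH^s$, and
put $x^2=2C_2t^2K$. For each $n$, one of two cases occurs.

{\it Case 1: $P_0(N\le x)<e^{-x^2}$.} Take $\eta_{(n)}=0$ and
$\beta=c_3x^2$. With probability tending to one,
$\hat\theta_n-\check\theta\ge ct^2K/n$. Lemma \ref{mix} then gives
$\hat\theta_n-\theta_n^*\ge ct^2K/(2n)$.

{\it Case 2: $P_0(N\le x)\ge e^{-x^2}$.} Theorem \ref{dich}, lemma
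\ref{mix} and the Cauchy--Schwarz inequality give
\[
\bar P(N>C_1x)\le(e^{-x^2}e^{C_2t^2K})^{1/2}=e^{-C_2t^2K/2}.
\]
Take $\eta_{(n)}=\eta^\xi$ for a $\xi$ at which the same bound holds, and
take $\beta=C_3C_1^2x^2$. With probability tending to one,
$\hat\theta_n-\check\theta\le Ct^2K/n$, while
$\theta_n^*-\check\theta\ge ctK/n$. The constants do not depend on $t$. For
$t$ small enough we obtain $\theta_n^*-\hat\theta_n\ge ctK/(2n)$.

This proves (\ref{low1}). Evaluating both distribution functions at the
median of $\tilde P_n$ gives (\ref{low2}), and with it the first assertion
of the corollary. If $s<1/2$, then $K/n\gg n^{-1/2}$, while
$\theta_n^*-\theta_0=O_P(n^{-1/2})$. So
$\sqrt n|\hat\theta_n-\theta_0|\to\infty$. The same comparison with
$Q_\beta$ puts every fixed quantile of $\tilde P_n$ above $\theta_0$ in
case 1 and below $\theta_0$ in case 2. $\Box$

\medskip
We turn to the upper bounds. Consider $K$ groups of $m\ge\log n$
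consecutive design points. By M2, each has diameter $O(1/K)$. We write the
arguments for $n=Km$. With two group sizes, each sum over groups splits
into two independent parts, and each part obeys the same bounds.

Let $T_j$ be the total of the $B_i$ in group $j$. Let $p_{\theta,\tau}$ be
its mass function when $\eta=\tau$ on that group. If $\eta$ is constant on
groups, the conditional log-likelihood $\ell_n^c(\theta)$ given
$(T_1,\ldots,T_K)$ is free of $\eta$ and concave in $\theta$. Put
$\bar A_\theta(y)=E_\theta(\sum_{i\le m}A_i\mid T_1=y)$, computed with
$\eta$ constant on the group. Then
$(\ell_n^c)'(\theta)=\sum_iA_i-\sum_j\bar A_\theta(T_j)$. With
$\mu=\psi_\tau(\theta,\tau)$, define
\begin{equation}
R_\theta(y,\tau)=\{\partial_\theta-h(\theta,\tau)\partial_\tau\}
\log p_{\theta,\tau}(y)
=\bar A_\theta(y)-m\alpha_\theta(\mu)-\alpha_\theta'(\mu)(y-m\mu).\label{R}
\end{equation}

\begin{lemma}\label{group}
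(i) For $\theta\in\Theta$, $|\tau|\le M$ and $|\lambda|\le c$,
$\ \sum_yp_{\theta,\tau}(y)e^{\lambda R_\theta(y,\tau)}\le e^{C\lambda^2}$.

(ii) Let $s\le1$, $\|\eta\|_\infty\le M$, $\|\eta\|_{C^s}\lesssim1$ and
$\delta\equiv mK^{-2s}\le1$. Let $q_j$ be the mass function of $T_j$ under
$P_{\theta,\eta}$, and let $\bar\eta_j$ be the average of $\eta$ over group
$j$. Then $|q_j/p_{\theta,\bar\eta_j}-1|\lesssim\delta$.

(iii) In the setting of (ii), for all $x>0$,
\[
P_{\theta,\eta}\big\{|(\ell_n^c)'(\theta)-S_n(\theta,\eta)|
>C(K\delta+\sqrt{Kx}+x)\big\}\le4e^{-x}.
\]
\end{lemma}

{\it Proof.} (i) Suppose first that $y/m=\psi_\tau(\theta,\tau')$ with
$|\tau'|\le M+1$. Compute the conditional law under $\tau'$. The
conditional mass of $(A_1,B_1)=(a,b)$ is its unconditional mass multiplied
by $P(B_2+\cdots+B_m=y-b)/P(T_1=y)$. This ratio is $1+O(1/m)$ by T4. Thus
$\bar A_\theta(y)=m\alpha_\theta(y/m)+O(1)$, and Taylor's formula gives
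\[
|R_\theta(y,\tau)|\lesssim1+(y-m\mu)^2/m.
\]
For all other $y$ this bound is trivial, since $|y-m\mu|\ge cm$ and
$|R_\theta|\lesssim m$. By Hoeffding's inequality, $R_\theta(T_1,\tau)$ is
uniformly subexponential. It has mean zero because it is a score, and (i)
follows.

(ii) Put $d_i=\eta_i-\bar\eta_j$ on group $j$, so that $\sum d_i=0$ and
$\sum d_i^2\lesssim\delta$. The ratio $q_j(y)/p_{\theta,\bar\eta_j}(y)$ is
proportional to $E(e^{\sum d_iB_i}\mid T_j=y)$, computed under
$(\theta,\bar\eta_j)$. Under this conditional law the $B_i$ are
exchangeable, so the expectation is at least one by Jensen's inequality.

For an upper bound, condition further on the unordered values of the $B_i$.
Write $\sum_id_iB_i=\sum_l\sum_id_i1\{B_i>l\}$, where $l$ ranges over
boundedly many integers. Each inner sum is the sum of a sample without
replacement from the $d_i$. By T3 and H\"older's inequality, the
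expectation is at most $e^{C\sum d_i^2}$. Normalizing proves (ii).

(iii) Let $\mu_i^\circ=\psi_\tau(\theta,\bar\eta_j)$ for $i$ in group $j$.
By (\ref{score}) and (\ref{R}), $(\ell_n^c)'(\theta)-S_n(\theta,\eta)$
equals
\begin{align*}
-\sum_jR_\theta(T_j,\bar\eta_j)
&+\sum_i\{\alpha_\theta(\mu_i)-\alpha_\theta(\mu_i^\circ)
-\alpha_\theta'(\mu_i^\circ)(\mu_i-\mu_i^\circ)\}\\
&+\sum_i\{\alpha_\theta'(\mu_i)-\alpha_\theta'(\mu_i^\circ)\}(B_i-\mu_i).
\end{align*}
By (i) and (ii), the first sum has independent, uniformly subexponential
terms with means $O(\delta)$. The second sum is $O(K\delta)$. The third is
sub-Gaussian with variance proxy $O(K\delta)$. Bernstein's and Hoeffding's
inequalities complete the proof. $\Box$

\medskip
From now on, $u=\sqrt n(\theta-\theta_0)$, and $E$ denotes expectation under
$(\theta_0,\eta_0)$.

\begin{lemma}\label{tv}
Let $\log n\le u_n\lesssim\sqrt n\,\epsilon_n$ and $\epsilon_n\log n\to0$.
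Let $V$ be a continuously differentiable random function. Suppose that, for
events $\Omega_n$ of probability tending to one,
\begin{equation}
E\,1_{\Omega_n}\int_{|u|\le v}|V'(\theta)-S_n(\theta,\eta_0)|\,d\theta
\lesssim\epsilon_nv^2,\qquad1\le v\le u_n.\label{hyp}
\end{equation}
Then, uniformly in $|u|\le u_n$,
\begin{equation}
V(\theta)-V(\theta_0)=S_n(\theta-\theta_0)
-\tfrac12\tilde I_n(\theta-\theta_0)^2+O_P(\epsilon_n\log n)(1+u^2).
\label{lan}
\end{equation}
If $V=V_n$ and $\tilde P_n(|u|>u_n)=O_P(\epsilon_n)$, then
$\|\tilde P_n-\cN_n\|_{TV}=O_P(\epsilon_n\log n)$.
\end{lemma}

{\it Proof.} By (\ref{score}), the difference $S_n(\theta,\eta_0)-S_n$ has
mean $-\tilde I_n(\theta-\theta_0)+O(u^2)$ and variance $O(u^2)$. So
(\ref{hyp}) remains true with $S_n(\theta,\eta_0)$ replaced by
$S_n-\tilde I_n(\theta-\theta_0)$. Divide by $v^2$ and sum over the
$O(\log n)$ values $v=1,2,4,\ldots,u_n$. Markov's inequality gives
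(\ref{lan}).

Since $\log\rho$ is Lipschitz, on $|u|\le u_n$ the density of $\tilde P_n$
is proportional to that of $\cN_n$ times
$\exp\{O_P(\epsilon_n\log n)(1+u^2)\}$. Under $\cN_n$, the variable $u$ has
mean $O_P(1)$ and variance of order one. The exponential factor therefore
differs from one by $O_P(\epsilon_n\log n)$ in $L_1(\cN_n)$ on this set,
and $\cN_n(|u|>u_n)=o_P(1/n)$. $\Box$

\medskip
{\it Proof of theorem \ref{explicit}.} The proof combines four standard
devices: the arithmetic--geometric mean inequality as used in compound
estimation \cite{z09}, a Gibbs variational bound \cite{z06}, moment
matching \cite{gv01}, and integration by parts under the posterior (see
\cite{r26} for a recent semiparametric use).

The conditions on $K$ imply
\begin{equation}
\delta=mK^{-2s}\to0,\qquad D\log n=o(K),\qquad
K\delta\le\sqrt n\,m^{-1/4}.\label{cond}
\end{equation}
Let $q_j$ be the true mass function of $T_j$, and put
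$\bar q=K^{-1}\sum_jq_j$ and $p_{\theta,G}=\int p_{\theta,\tau}G(d\tau)$.
Write $\Pi$ for the law of the atoms and weights of $G$. Up to a term free
of $\theta$,
\[
V_n=\ell_n^c+\Upsilon,\qquad
\Upsilon(\theta)=\log\int\prod_j\frac{p_{\theta,G}(T_j)}{\bar q(T_j)}\,\Pi(dG).
\]
We will show that $\Upsilon$ is nearly flat. For every $\varphi\ge0$,
\begin{equation}
E\prod_j\frac{\varphi(T_j)}{\bar q(T_j)}
=\prod_j\sum_y\frac{q_j(y)\varphi(y)}{\bar q(y)}
\le\Big\{\sum_y\varphi(y)\Big\}^K.\label{amgm}
\end{equation}
In particular, $Ee^{\Upsilon(\theta)}\le1$ and
$\Lambda(\theta)\equiv-E\Upsilon(\theta)\ge0$.

{\it Step 1: for $|u|\le\sqrt K$,}
\begin{equation}
\Lambda(\theta)\lesssim D\log n+K\delta^2+u^2.\label{Lam}
\end{equation}
In this range $m(\theta-\theta_0)^2=u^2/K\le1$. The $\chi^2$ divergence of
$p_{\theta_0,\tau}$ from $p_{\theta,\tau}$ is at most that of the $m$
underlying observations, which is $O(u^2/K)$. Let $G^*$ be the empirical
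distribution of the group averages of $\eta_0$, and put
$p^*=p_{\theta,G^*}$. Lemma \ref{group}(ii) and joint convexity of the
divergence give
\[
\chi^2(\bar q\,|\,p^*)\lesssim\delta^2+u^2/K.
\]

Split $[-L,L]$ into $O(\sqrt m)$ intervals of length at most $m^{-1/2}$,
and let $J=\lceil20\log n\rceil$. By Carath\'eodory's theorem, the
restriction of $G^*$ to each interval can be replaced by a measure on that
interval with at most $J+1$ atoms and the same moments of orders
$0,\ldots,J$. The resulting $G^\circ$ has at most $D$ atoms. For complex
$\tau$ within $m^{-1/2}$ of the midpoint of an interval,
\[
\sum_y|p_{\theta,\tau}(y)|=\exp[m\{\psi(\theta,\mathrm{Re}\,\tau)
-\mathrm{Re}\,\psi(\theta,\tau)\}]\lesssim1 .
\]
Cauchy's bound on the Taylor remainder therefore gives
$\|p^*-p_{\theta,G^\circ}\|_1\lesssim2^{-J}$.

Pad $G^\circ$ with atoms of weight zero. Let $\mathcal G$ consist of the
$G$ whose atoms lie in $[-L,L]$ and whose atoms and weights are within
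$n^{-12}$ of those of $G^\circ$. Then $\Pi(\mathcal G)\ge e^{-CD\log n}$,
and $\|p^*-p_{\theta,G}\|_1\lesssim n^{-10}$ on $\mathcal G$. Since
$p^*/p_{\theta,G}\le e^{Cm}$, we have
$p^*\log_+^2(p^*/p_{\theta,G})\lesssim m^2|p^*-p_{\theta,G}|$. By the
Cauchy--Schwarz inequality, for $G\in\mathcal G$,
\[
\KL(\bar q\,|\,p_{\theta,G})\le\chi^2(\bar q\,|\,p^*)
+\sum_y\bar q\log_+\frac{p^*}{p_{\theta,G}}
\lesssim\delta^2+u^2/K+mn^{-5}.
\]
Restricting the integral to $\mathcal G$ and applying Jensen's inequality
gives
$\Lambda(\theta)\le-\log\Pi(\mathcal G)
+K\sup_{\mathcal G}\KL(\bar q\,|\,p_{\theta,G})$. This proves (\ref{Lam}).

{\it Step 2: for every $\theta$,}
\begin{equation}
E|\Upsilon'(\theta)|\lesssim\sqrt{K\{1+\Lambda(\theta)\}}
+\{D+\Lambda(\theta)\}\log n.\label{Ups}
\end{equation}
Let $\langle\cdot\rangle$ denote posterior expectation over $G$ at fixed
$\theta$. Put
\[
r_G(y)=\frac{\int R_\theta(y,\tau)p_{\theta,\tau}(y)G(d\tau)}{p_{\theta,G}(y)},
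\qquad\mathcal L=\prod_jp_{\theta,G}(T_j).
\]
By (\ref{R}),
$\partial_\theta\mathcal L=\mathcal L\sum_jr_G(T_j)
+\sum_dh(\theta,\tau_d)\partial_{\tau_d}\mathcal L$. Integrating by parts
in each atom gives
\[
\Upsilon'(\theta)=\Big\langle\sum_jr_G(T_j)\Big\rangle
+\Big\langle\sum_d\{h(\theta,\tau_d)U'(\tau_d)-h_\tau(\theta,\tau_d)\}
\Big\rangle+O(1).
\]
The boundary terms are $O(De^{Cn-n^2})$, because $U(\pm M)\ge n^2$ and
$\mathcal L$ varies with $G$ by a factor of at most $e^{Cn}$. Note also
that $|U'|\lesssim(1+U)\log n$.

For any function $F$ of the atoms, the weights and the data, two
applications of Jensen's inequality give
\begin{equation}
E\langle F\rangle\le\Lambda(\theta)+\log\int E\Big\{e^F
\prod_j\frac{p_{\theta,G}(T_j)}{\bar q(T_j)}\Big\}\,\Pi(dG).\label{gibbs}
\end{equation}
For $F=\frac12\sum_dU(\tau_d)$, the last term is $O(D)$ by (\ref{amgm}).
Next, lemma \ref{group}(i) and Jensen's inequality give
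$\sum_yp_{\theta,G}e^{\pm\lambda r_G}\le e^{C\lambda^2}$ for
$0<\lambda\le c$. Hence, for $F=\lambda|\sum_jr_G(T_j)|$, the last term of
(\ref{gibbs}) is at most $\log2+C\lambda^2K$, again by (\ref{amgm}). The
choice $\lambda=\min[c,\{(1+\Lambda(\theta))/K\}^{1/2}]$ proves
(\ref{Ups}).

{\it Step 3: local expansion.} Put $u_n=\sqrt K$ and
$\epsilon_n=m^{-1/4}\log^3n$. For $|u|\le u_n$ the right side of
(\ref{Lam}) is $O(K)$. So (\ref{cond}), (\ref{Lam}) and (\ref{Ups}) give
\[
E|\Upsilon'(\theta)|\lesssim\{\sqrt{KD\log n}+K\delta+\sqrt K|u|\}\log n
\lesssim\sqrt n\,\epsilon_n(1+|u|).
\]
By lemma \ref{group}(iii),
$|(\ell_n^c)'(\theta)-S_n(\theta,\eta_0)|\le C(K\delta+\sqrt{KX}+X)$ for a
variable $X\ge0$ with $P_{\theta,\eta_0}(X>x)\le4e^{-x}$. The entropy
inequality gives
\[
EX/2\le\KL(P_{\theta_0,\eta_0}|P_{\theta,\eta_0})
+\log E_{\theta,\eta_0}e^{X/2}\lesssim1+u^2 .
\]
Thus $E|(\ell_n^c)'(\theta)-S_n(\theta,\eta_0)|
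\lesssim\sqrt n\,\epsilon_n(1+|u|)$ as well. Both $\ell_n^c$ and $V_n$
satisfy (\ref{hyp}), and therefore (\ref{lan}).

{\it Step 4: tails.} By (\ref{lan}) at $u=\pm u_n$ and concavity,
$\ell_n^c(\theta)-\ell_n^c(\theta_0)\le-cK$ for all $|u|>u_n$, with
probability tending to one. From $Ee^{\Upsilon}\le1$ we obtain
$\int\rho e^{\Upsilon}=O_P(1)$ and
$E|\Upsilon(\theta_0)|\le\Lambda(\theta_0)+2=o(K)$. By (\ref{lan}), the
reciprocal of $\int\rho e^{V_n-V_n(\theta_0)}$ is $O_P(\sqrt n)$. Hence
\[
\tilde P_n(|u|>u_n)\le O_P(\sqrt n)\,e^{-cK+o_P(K)},
\]
and lemma \ref{tv} gives the stated bound. For the final assertion when
$s\ge1$, note that functions in $\cH^s$ are bounded by $L$ and have bounded
$C^{1/2}$ norm. These are the only properties of $\eta_0$ that the proof
for $s=1/2$ uses. $\Box$

\medskip
In the remaining proofs, $\tilde O(a_n)$ denotes a quantity bounded by
$a_n\log^Cn$ except on an event of probability at most $e^{-\log^6n}$.

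\begin{lemma}\label{est}
Let $s>1/4$ and $K=\lceil n^{2/(4s+1)}\rceil$. There are statistics
$\hat S(\theta)$, with $|\hat S(\theta)|\lesssim n$, and an estimator
$\tilde\theta$ such that, under $P_{\theta,\eta}$,
\[
\hat S(\theta)-S_n(\theta,\eta)=\tilde O(\sqrt K),\qquad
P_{\theta,\eta}(\sqrt n|\tilde\theta-\theta|>\log^2n)\le e^{-\log^3n}.
\]
Both bounds are uniform over $\theta\in\Theta$, $\|\eta\|_\infty\le M$ and
$\|\eta\|_{C^s}\lesssim1$.
\end{lemma}

{\it Proof.} Note that $nK^{-2s}\le\sqrt K$. For $s\le1$, take
$\hat S=(\ell_n^c)'$ and apply lemma \ref{group}(iii).

Still for $s\le1$, let $\tilde\theta$ maximize $\ell_n^c$ over $\Theta$.
Let $\theta_\pm=\theta\pm n^{-1/2}\log^2n$, ignoring either point if it is
outside $\Theta$. By lemma \ref{group}(iii), the event
$|(\ell_n^c)'(\theta_\pm)-S_n(\theta_\pm,\eta)|>\sqrt n$ has probability at
most $e^{-\log^5n}$ under $P_{\theta_\pm,\eta}$. By the Cauchy--Schwarz
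inequality, its probability under $P_{\theta,\eta}$ is at most
$e^{C\log^4n-\frac12\log^5n}$. Under $P_{\theta,\eta}$, the variable
$\mp S_n(\theta_\pm,\eta)$ has mean at least $c\sqrt n\log^2n$. By
Hoeffding's inequality it exceeds $\sqrt n$, except with probability
$e^{-c\log^4n}$. Concavity then places $\tilde\theta$ between $\theta_-$
and $\theta_+$. For $s>1$ we use the estimator $\tilde\theta$ constructed
for $s=1$.

It remains to construct $\hat S$ for $s>1$. Here $m\equiv n/K\ge K$ and
$K^{-s}\le m^{-1/2}$. Let $H$ be the orthogonal projection of $\re^n$ onto
the functions that are polynomials of degree less than $s$ on each of $K$
equal intervals. By M2, the Gram matrices of the rescaled monomials on
these intervals are uniformly well conditioned. Thus $H$ is block diagonal,
$|H_{il}|\lesssim1/m$, and $\beta=H\mu-\mu$ satisfies
$\|\beta\|_\infty\lesssim K^{-s}$.

Write $\alpha=\alpha_\theta$, let $v(\mu_i)$ be the variance of $B_i$, and
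put $\hat\mu=HB$. Define
\[
\hat S(\theta)=\sum_i\Big\{A_i-\alpha(\hat\mu_i)
-\alpha'(\hat\mu_i)(B_i-\hat\mu_i)
+\tfrac12\alpha''(\hat\mu_i)v(\hat\mu_i)H_{ii}\Big\}
\]
if every $\hat\mu_i$ lies in $\psi_\tau(\theta,[-M-1,M+1])$, and
$\hat S(\theta)=0$ otherwise. Let $e=B-\mu$ and $d=\hat\mu-\mu=\beta+He$.
Hoeffding's inequality gives $\|d\|_\infty=\tilde O(m^{-1/2})$. By Taylor's
formula, with all functions evaluated at $\mu_i$,
\[
S_n(\theta,\eta)-\hat S(\theta)
=\sum_i\alpha''\big(e_id_i-\tfrac12d_i^2-\tfrac12vH_{ii}\big)
+\tfrac12\sum_i\alpha'''e_id_i^2+\tilde O(K/\sqrt m).
\]

On each interval, $d$ is a combination of boundedly many bounded nonrandom
functions, with coefficients $\tilde O(m^{-1/2})$. Sums of the $e_i$ over
an interval with bounded nonrandom weights are $\tilde O(\sqrt m)$. So the
second sum is also $\tilde O(K/\sqrt m)$, and $K/\sqrt m\le\sqrt K$. In the
first sum, the terms involving $\beta$ are
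$O(\|\beta\|^2)+\tilde O(\|\beta\|)=\tilde O(\sqrt K)$.

What remains is the first sum with $d$ replaced by $He$. It is a sum over
intervals of independent, uniformly subexponential variables. Since
$H_{ii}=\sum_lH_{il}^2$, its mean is
\[
\tfrac12\sum_{i,l}\alpha''(\mu_i)H_{il}^2\{v(\mu_i)-v(\mu_l)\}=O(1).
\]
By Bernstein's inequality it is $\tilde O(\sqrt K)$. $\Box$

\medskip
{\it Proof of theorem \ref{best}.} (i) We construct a convex family of
priors, each of which is accurate on average over its own draws. Then T5
yields a member that is accurate at every $\eta_0$. This use of a fixed
point theorem is in the spirit of Levin's neutral measure \cite{l76}. Let
$K$, $\hat S$ and $\tilde\theta$ be as in lemma \ref{est}.

{\it Step 1: the family.} Choose $\varrho>1$ such that $h(\theta,\cdot)$ is
analytic and bounded on a fixed neighborhood of $L\mathcal E_\varrho$,
uniformly in $\theta\in\Theta$. Let $J=\lceil\log n/\log\varrho\rceil$ and
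$\omega=\log^{-2}n$. For $w\in[-\omega,\omega]^{J+1}$, put
\[
\Phi_w(\tau)=\tau+\sum_{j=0}^Jw_j\varrho^{-j}\mathsf C_j(\tau/L).
\]
By T6, $|\Phi_w(\tau)-\tau|\le(J+1)\omega\to0$ on $L\mathcal E_\varrho$.
Hence, for $\zeta\in\cH^s$, the function $\Phi_w\circ\zeta$ is bounded by
$M$ and has bounded $C^s$ norm. Applying T6 to $h(\theta,\Phi_w(\cdot))$
and to its derivatives in $w$ gives, for $|\tau|\le L$,
\begin{equation}
h(\theta,\Phi_w(\tau))=\sum_{j=0}^Ja_j(\theta,w)\varrho^{-j}
\mathsf C_j(\tau/L)+O(1/n),\qquad
|a_j|+|\partial_{w_j}a_j|\lesssim1.\label{cheb}
\end{equation}
Let the $w_j$ be independent with density $g$ proportional to
$\exp[-1/\{1-(w/\omega)^2\}]$ on $(-\omega,\omega)$. For a probability
measure $\pi$ on $\cH^s$, let $\Pi_\pi$ be the law of
$\eta=\Phi_w\circ\zeta$, where $\zeta\sim\pi$ is independent of $w$. Write
$V_\pi$ and $\tilde P_\pi$ for the resulting marginal log-likelihood and
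posterior.

{\it Step 2: accuracy on average.} By (\ref{score}) and (\ref{cheb}),
\[
\partial_\theta\ell_n(\theta,\eta)=S_n(\theta,\eta)
+\sum_ja_j\,\partial_{w_j}\ell_n(\theta,\Phi_w\circ\zeta)+O(1).
\]
Take the posterior expectation at fixed $\theta$ and integrate by parts in
each $w_j$. This shows that $|V_\pi'(\theta)-\hat S(\theta)|$ is at most
the posterior expectation of
\[
Z=|S_n(\theta,\eta)-\hat S(\theta)|+C\sum_{j=0}^J\{1+|g'/g|(w_j)\}.
\]
Under the joint law of $(\zeta,w)$ and the data at parameter $\theta$,
lemma \ref{est} and the form of $g$ give $Z=\tilde O(\sqrt K)$, and $Z$ has
second moment $O(n^2)$. So $(Z-\Delta_n)_+$ has mean at most
$e^{-\log^5n}$, for $\Delta_n=\sqrt K\log^Cn$ with $C$ large enough. By the
conditional Jensen inequality, the same is true of
\[
X_\pi(\theta)=(|V_\pi'(\theta)-\hat S(\theta)|-\Delta_n)_+.
\]
Let $Y_\pi$ be the mass that $\tilde P_\pi$ places at distance more than
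$n^{-1/2}\log^2n$ from $\tilde\theta$. When in addition $\theta\sim\rho$,
the mean of $Y_\pi$ is the probability that
$\sqrt n|\tilde\theta-\theta|>\log^2n$. This is at most $e^{-\log^3n}$.

{\it Step 3: choice of the prior.} Define
\[
F(\pi,\zeta)=\iint E_{\theta,\Phi_w\circ\zeta}
\big\{e^{\log^5n}X_\pi(\theta)+e^{\log^3n}Y_\pi\big\}
\,\rho(\theta)\prod_jg(w_j)\,dw\,d\theta .
\]
The ball $\cH^s$ is compact in the uniform norm, so its probability
measures form a weakly compact convex set. The sample space is finite and
all likelihoods are positive and continuous, so $F$ is bounded and jointly
continuous. Step 2 says that $\int F(\pi,\zeta)\pi(d\zeta)\le2$ for every
$\pi$. Apply T5 to $(\pi,\pi')\mapsto\int F(\pi,\zeta)\pi'(d\zeta)$. It
gives a $\pi$ with
\begin{equation}
F(\pi,\zeta)\le2\qquad\mbox{for all }\zeta\in\cH^s.\label{fan}
\end{equation}
We take $\Pi_n=\Pi_\pi$ for this $\pi$.

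{\it Step 4: removing the averages.} Use (\ref{fan}) with $\zeta=\eta_0$.
The set $\max_j|w_j|\le n^{-2}$ has prior mass at least $e^{-C\log^2n}$. On
this set, the likelihood ratio between $\Phi_w\circ\eta_0$ and $\eta_0$
lies in $[1/2,2]$. Hence
\begin{equation}
\int E_{\theta,\eta_0}X_\pi(\theta)\,d\theta\le e^{C\log^2n-\log^5n},\qquad
\int E_{\theta,\eta_0}Y_\pi\,d\theta\le e^{C\log^2n-\log^3n}.\label{two}
\end{equation}
Put $u_n=2\log^2n$. Restrict the second integral to
$|\theta-\theta_0|\le1/n$, where the likelihood ratios are bounded. This
gives $EY_\pi=o(1/n)$. With lemma \ref{est}, it follows that
$\tilde P_n(|u|>u_n)=o_P(1/n)$.

Let $\Omega_n$ be the event $|\sum_i(A_i-EA_i)|\le\sqrt n\log^2n$. Its
probability tends to one, and on it
$dP_{\theta,\eta_0}/dP_{\theta_0,\eta_0}\ge e^{-C\log^4n}$ for all
$|u|\le u_n$. The first bound in (\ref{two}) therefore gives
\[
E\,1_{\Omega_n}\int_{|u|\le u_n}X_\pi(\theta)\,d\theta=o(1/n).
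\]
By lemma \ref{est}, the same holds with $X_\pi(\theta)$ replaced by
$(|\hat S(\theta)-S_n(\theta,\eta_0)|-\Delta_n)_+$. Thus $V_\pi$ satisfies
(\ref{hyp}) with $\epsilon_n=\Delta_n/\sqrt n$. Since
$\sqrt{K/n}\asymp n^{1/2-4s/(4s+1)}$, lemma \ref{tv} proves (i).

(ii) Apply lemma \ref{mix} with $K=\lfloor n^{2/(4s+1)}\rfloor$ and
$t=t_0K^{-1/2}$. If the constant $t_0$ is small enough, every $\eta^\xi$
lies in $\cH^s$, and $\bar P$ and $P_0$ differ by at most $1/4$ on every
event. With probability tending to one, $\theta_n^*-\check\theta$ is
$o(\sqrt K/n)$ under $P_0$ and is at least $c\sqrt K/n$ under each
$P_{\theta_0,\eta^\xi}$.

Consider the test of $P_0$ against $\bar P$ that rejects when
$\hat\theta_n-\check\theta>c\sqrt K/(2n)$. One of its two error
probabilities is at least $3/8$. Outside events of vanishing probability, an
error implies $|\hat\theta_n-\theta_n^*|\ge c\sqrt K/(3n)$. Since
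$\sqrt K/n\asymp n^{-4s/(4s+1)}$, this proves (ii). $\Box$

\end{document}
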